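# The Parallel Depth of Fréchet Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Many estimators of the Fréchet mean repeatedly average a few points at a time. A chain of such averages can attain the parametric rate, but it is sequential. We determine how far this computation can be parallelized. Consider all algorithms composed of weighted Fréchet means of at most $k$ points, with data-independent weights and unlimited width and reuse. For $n$ observations in a convex ball and $2\le k\le\sqrt n$, the least depth that gives error $O(n^{-1/2})$ is $(\sqrt n/k)^{1/\nu}n^{o(1)}$. Here $\nu=4$ if the ball is locally symmetric and not flat, and $\nu=3$ if it is not locally symmetric. Pairwise geodesic averaging therefore needs depth $n^{1/8+o(1)}$ on spheres, rotation groups and positive-definite matrices, and $n^{1/6+o(1)}$ in the absence of local symmetry. The upper bound is attained by a one-pass estimator with the same Gaussian limit as the empirical Fréchet mean. The lower bound rests on a component of the bias that no choice of positive weights can cancel.

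## 1 INTRODUCTION

The Euclidean mean is associative. One can split a sample into groups, average each group, and average the results, so $\lceil\log_2 n\rceil$ rounds of pairwise averaging give the mean of $n$ points. On a curved manifold the corresponding notion of center is the Fréchet mean, and associativity fails. Averaging two points is still simple, since it only requires the geodesic between them.

The inductive mean of Sturm [2003] uses this operation to absorb one observation at a time. It has been studied on spheres as the incremental Fréchet mean estimator [iFME, Salehian et al., 2015] and used as a layer in neural networks [Chakraborty et al., 2020]. With suitable step sizes it has error $O(n^{-1/2})$ under an upper curvature bound [Brunel and Serres, 2025, Boukhateb et al., 2026]. However, its $n-1$ steps must be performed in sequence.

To allow parallel computation, Wang and Soto [2026] proposed the Recursive Fréchet Mean Estimator (RFME), which arranges the averages in a balanced tree, and they asked for finite-sample guarantees. The difficulty is bias. Pennec [2019] showed that the mean of $k$ concentrated observations has a bias of order $1/k$, whose leading term involves the covariant derivative of the curvature. A mean of batch means thus generally needs batches of size about $\sqrt n$, as in other divide-and-conquer problems [Zhang et al., 2013, Rosenblatt and Nadler, 2016]. Brunel and Serres [2025] avoid the bias through a symmetry assumption on the distribution. These results leave open what can be achieved with more rounds, unequal weights, or reuse of intermediate results.

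In this paper, we answer that question on every smooth Riemannian manifold. We call any fixed composition of weighted Fréchet means of at most $k$ points an *averaging scheme* of *fan-in* $k$. The least depth at which such a scheme attains the parametric rate is as follows.

| Geometry of the data domain | $k=2$ | $2\le k\le\sqrt n$ |
|---|---|---|
| Flat (elementary) | $\Theta(\log n)$ | $\Theta(\log n/\log k)$ |
| Locally symmetric, not flat | $n^{1/8+o(1)}$ | $(\sqrt n/k)^{1/4}\,n^{o(1)}$ |
| Not locally symmetric | $n^{1/6+o(1)}$ | $(\sqrt n/k)^{1/3}\,n^{o(1)}$ |

Any amount of curvature thus rules out polylogarithmic depth for pairwise averaging, although the depth of iFME can be reduced by a large power of $n$. The lower bound resembles the order barrier for splitting methods with positive coefficients [Sheng, 1989, Suzuki, 1991]. It concerns averaging schemes only. Methods that add tangent vectors, such as gradient descent and the parallel method of Saparbayeva et al. [2018], are outside this class.

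Section 2 gives the background and defines averaging schemes. Section 3 presents our estimator and the main theorems. Section 4 establishes the bias estimates behind the lower bound, and Section 5 discusses consequences. The appendices contain the supporting lemmas.

## 2 BACKGROUND

### 2.1 RIEMANNIAN MANIFOLDS

Let $\mathcal M$ be a complete smooth Riemannian manifold with distance $d$ and curvature tensor $R$. Our sign convention makes $\langle R(x,y)y,x\rangle$ the sectional curvature of an orthonormal pair. We use the standard condition on the data domain.

**Assumption 2.1.** The sectional curvature is at most $\kappa'$, and the data lie in a closed ball $B$ of radius $0<r<\frac12\min\{\operatorname{inj}\mathcal M,\pi/\sqrt{\kappa'}\}$, where $\pi/\sqrt{\kappa'}=\infty$ if $\kappa'\le0$.

Then $B$ is convex and $d^2$ is smooth near $B\times B$. We write $\alpha_t(x,y)=\exp_x(t\log_xy)$. If $R$ vanishes on $B$, then $B$ is a Euclidean ball. We exclude this case from now on and set

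$$
\nu=\begin{cases}4&\text{if }\nabla R\equiv0\text{ on }B\text{ (local symmetry)},\\ 3&\text{otherwise.}\end{cases}
$$

Constants $c,C>0$ depend only on $\mathcal M$, $B$ and any displayed subscripts.

In normal coordinates at a point of $B$, let $\Lambda(z,x)$ be the coordinate vector of $\log_zx$. Since $\Lambda(0,x)=x$, Taylor's formula in $x$ about $z$ gives

$$
\Lambda(z,x)=x-z+Q(z,x)(x-z,x-z),\qquad Q(0,x)=0,\tag{1}
$$

where $Q$ is a smooth family of bilinear maps. By compactness, the bounds on $Q$ and its derivatives near the origin are uniform in the base point.

### 2.2 FRÉCHET MEAN

For a probability measure $P$ on $B$, let $F(y)=\frac12\int d^2(y,x)\,P(dx)$, so that $\nabla F(y)=-\int\log_yx\,P(dx)$. The function $F$ has a unique minimizer $\mu=\mu_P$. This point lies in $B$, it is the only zero of $\nabla F$ in $B$, and $H=\operatorname{Hess}F(\mu)$ is positive definite [Kendall, 1990, Afsari, 2011, Afsari et al., 2013].

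The probability measures on $B$ form a weakly compact set, and $F$ and its derivatives are jointly continuous in $(P,y)$. Hence $\mu$ and $H$ are continuous in $P$. Taylor's formula near $\mu$ and compactness away from $\mu$ give, for all $P$ and all $y\in B$,

$$
cI\preceq H\preceq CI,\qquad c\,d^2(y,\mu)\le F(y)-F(\mu)\le C|\nabla F(y)|^2.\tag{2}
$$

### 2.3 AVERAGING SCHEMES

An *averaging scheme* $S$ is a finite directed acyclic graph with $n$ input nodes and one output node. Every non-input node $v$, called a *gate*, has children $v_l$ with positive weights $\omega_l$ that sum to one. Its value is the weighted Fréchet mean of the values of its children. A node may be a child of many gates.

The scheme has *fan-in* $k$ if every gate has at most $k$ children. It has *depth* $D$ if every path from the output to an input contains at most $D$ gates. The graph and weights may depend on $\mathcal M$, $B$ and $n$, and may be random, but they are independent of the data. For i.i.d. observations $X_i\sim P$, the risk is

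$$
\mathcal R(S)=\sup_P\big(\mathbb E\,d^2(S(X_1,\dots,X_n),\mu_P)\big)^{1/2}.
$$

When $k=2$, every gate evaluates some $\alpha_t$. Thus iFME is a scheme of depth $n-1$. The RFME is a balanced binary tree of depth $\lceil\log_2n\rceil$ that weights each child by its number of leaves.

We need three elementary facts about a deterministic scheme. Consider the walk that moves from a gate to its $l$th child with probability $\omega_l$. The *weight vector* of a node is the distribution of the input at which the walk from that node stops. We write $w$ for the weight vector of the output. At a given gate we write $u$ for its weight vector and $a^l$ for those of its children, so that $u=\sum_l\omega_la^l$.

First, let $\pi_v$ be the probability that the walk from the output visits the gate $v$. Then $\sum_v\pi_v\le D$. For any function $f$ on the nodes, telescoping along the walk gives

$$
f(\mathrm{out})=\sum_iw_if(i)+\sum_v\pi_v\Big(f(v)-\sum_l\omega_lf(v_l)\Big).\tag{3}
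$$

Second, let $\|\cdot\|$ be either the Euclidean norm $|\cdot|$ or the maximum norm, and define the *gain* of a gate as $g_v=\sum_l\omega_l\|a^l\|-\|u\|\ge0$. By (3), $\sum_v\pi_vg_v=1-\|w\|\ge1-|w|$. Hölder's inequality yields

$$
\sum_v\pi_vg_v^p\ge(1-|w|)^pD^{1-p},\qquad p\ge1.\tag{4}
$$

Third, call the geodesic $\gamma_l:[0,1]\to\mathcal M$ from the value of a gate to that of its $l$th child a *spoke*. Dots denote derivatives in the spoke parameter $s$. The first-order condition for the mean is $\sum_l\omega_l\dot\gamma_l(0)=0$. Whenever functions $f_l$ have a common value at $0$ and satisfy $\sum_l\omega_l\dot f_l(0)=0$, Taylor's formula gives

$$
f_1(0)-\sum_l\omega_lf_l(1)=-\sum_l\omega_l\int_0^1(1-s)\ddot f_l(s)\,ds.\tag{5}
$$

This applies to the coordinates of the spokes in any chart, to their Taylor coefficients with respect to the inputs, and to smooth functions of those coefficients. Viewing iterated means as martingales in this way goes back to Émery and Mokobodzki [1991].

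## 3 ANCHORED MEAN ALGORITHM

A tree of averages is nearly linear when its inputs are close together. We therefore pull each batch toward the current estimate, which serves as an anchor, before passing it through the tree.

For $m=k2^L$, let $T$ be the scheme on $m$ inputs that takes the unweighted means of $2^L$ disjoint groups of $k$ points and then applies $L$ levels of midpoints. For $k=2$ this is the RFME. Throughout, $n$ is sufficiently large and $2\le k\le\sqrt n$.

**Algorithm 1** Anchored Fréchet Mean Estimator

1. Set $\ell=\log n$ and $t=(k/\sqrt n)^{1/\nu}\ell^{-3}$. Let $m=k2^L$ be the largest number of this form with $m\le nt\ell^{-3}$.
2. Set $K=\lfloor(n-1)/m\rfloor$, $K_0=\lceil\ell^2/t\rceil$ and $y_0=X_n$.
3. For $j=0,\dots,K-1$, compute
$$y_{j+1}=T\big(\alpha_t(y_j,X_{jm+1}),\dots,\alpha_t(y_j,X_{jm+m})\big).$$
4. Output the RFME $\hat\mu$ of $y_{2K_0},\dots,y_{K-1}$.

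Contracting the data toward a point before averaging is related to the fixed-point equations that define power means [Lim and Pálfia, 2012, 2015]. Step 3 imitates a mini-batch gradient step [Dekel et al., 2012]. Step 4 is iterate averaging, and its analysis follows Polyak and Juditsky [1992] and Tripuraneni et al. [2018]. The additional issue here is the bias of the imitation, which dictates the choice of $t$.

### 3.1 THEORETICAL GUARANTEES

**Theorem 3.1** (Efficiency)**.** *Algorithm 1 is an averaging scheme with fan-in $k$, at most $2n$ gates, and depth at most $C(\sqrt n/k)^{1/\nu}\log^7n$. For every $P$ on $B$,*

$$
\mathbb E\Big|\log_\mu\hat\mu-\frac1n\sum_{i=1}^nH^{-1}\log_\mu X_i\Big|^2\le\frac{C}{n\log n}.
$$

In particular, its risk is at most $C_0n^{-1/2}$ for a constant $C_0$. Its Gaussian limit is that of the empirical Fréchet mean [Bhattacharya and Patrangenaru, 2005].

*Proof.* Each round uses at most $2m-1$ gates and has depth $L+2$. Since $K\asymp\ell^3/t$, the bounds on size and depth follow.

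Put $\sigma=\ell/\sqrt m$, $\theta=t^2\ell$ and $e_n=n^{-1/2}/\ell$. From $m\ge nt/(2\ell^3)$ and $n^{-1/6}\ell^{-3}\le t\le\ell^{-3}$ we obtain

$$
\sigma^2+\theta\sigma+t^\nu/k\le Ce_n\le C\sigma.\tag{6}
$$

*One round.* Let $G_j=\nabla F(y_j)$ and $z_j=\log_\mu y_j$, and let $A_j$ be the differential of $\log_\mu$ at $y_j$. Let $M_j$ and $N_j$ be the averages over batch $j$ of $\log_{y_j}X_i$ and $\log_\mu X_i$, respectively. Write

$$
v_j=\log_{y_j}y_{j+1}=tM_j+\rho_j,
$$

and let $\mathbb E_j$ denote expectation given $y_0,\dots,y_j$. Then $\mathbb E_jM_j=-G_j$. In normal coordinates at $y_j$, the inputs of $T$ are $t\log_{y_j}X_i$. Lemma B.1 with $\tau=2rt$ gives

$$
|\mathbb E_j\rho_j|\le Ct\,(t^\nu/k+\theta|G_j|),\tag{7}
$$

and it shows that changing one observation in the batch changes $\rho_j$ by at most $Ct\theta/m$. Also, $|A_j\log_{y_j}x-\log_\mu x|\le C|z_j|$ for $x\in B$.

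Apply the bounded differences inequality conditionally and coordinatewise. Outside an event of probability $Cne^{-\ell^2}$, we have for all $j<K$

$$
\begin{gathered}
|M_j+G_j|\le C\sigma,\qquad|\rho_j-\mathbb E_j\rho_j|\le Ct\theta\sigma,\\
|A_j(M_j+G_j)-N_j|\le C|z_j|\sigma.
\end{gathered}\tag{8}
$$

The quantity in the theorem is bounded, so the exceptional event contributes negligibly. The pathwise estimates below hold on the event (8).

*Localization.* By (6)–(8), $v_j=-tG_j+O(t\sigma+t\theta|G_j|)$. The Hessian of $F$ is bounded on $B$, so

$$
F(y_{j+1})\le F(y_j)+\langle G_j,v_j\rangle+C|v_j|^2\le F(y_j)-\tfrac t2|G_j|^2+Ct\sigma^2.
$$

By (2), $F(y_j)-F(\mu)\le Ce^{-ctj}+C\sigma^2$. Hence $|z_j|+|G_j|\le C\sigma$ and $|v_j|\le Ct\sigma$ for $j\ge K_0$.

*Linearization.* We have $z_{j+1}=z_j+A_jv_j+O(|v_j|^2)$ and $A_jG_j=Hz_j+O(|z_j|^2)$. Together with (6)–(8), this gives

$$
z_{j+1}=(I-tH)z_j+tN_j+O(te_n),\qquad j\ge K_0.
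$$

Let $\tilde z_j$ solve this recursion without the error term, starting from $\tilde z_{K_0}=0$. Since $\|I-tH\|\le1-ct$, we have $|z_j-\tilde z_j|\le Ce_n$ for $j\ge2K_0$. The $N_j$ are independent and centered, so $\mathbb E|\tilde z_j|^2\le Ct/m\le C\ell^3/n$.

With $K'=K-2K_0$ and sums over $2K_0\le j<K$,

$$
\frac{H}{K'}\sum_j\tilde z_j=\frac1{K'}\sum_jN_j+\frac{\tilde z_{2K_0}-\tilde z_K}{tK'}.
$$

The last term has $L^2$ norm at most $C\ell^{-3/2}n^{-1/2}$. The first term on the right averages $\log_\mu X_i$ over all but $O(n/\ell)$ observations. It therefore differs from the full average by $O((n\ell)^{-1/2})$ in $L^2$.

Finally, the linear part of the RFME is the arithmetic mean. Lemma A.1 with $N=2$, applied to the curves $\varepsilon\mapsto c\varepsilon z_j/\sigma$, gives $\log_\mu\hat\mu=\frac1{K'}\sum_jz_j+O(\sigma^2)$. Combining these estimates proves the theorem. □

No scheme does substantially better, whatever its size.

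**Theorem 3.2** (Depth barrier)**.** *For every $\eta>0$ and every $n$, each averaging scheme with fan-in $k$ and depth $D\ge1$ satisfies*

$$
\mathcal R(S)\ge c_\eta\,(kD^\nu)^{-1-\eta}.
$$

*Proof.* First let $P$ be uniform on the two endpoints of a diameter of $B$. Every gate then computes an ordinary weighted average along that diameter, so $\mathcal R^2\ge r^2\,\mathbb E|w|^2>0$. We may thus assume that $\mathcal R\le1$ and $\mathbb E|w|\le\frac12$. We also take $\eta\le1$.

Propositions 4.1 and 4.2 provide an interior point $o\in B$, a unit vector $e\in T_o\mathcal M$, and a centered, finitely supported random vector $\xi\in T_o\mathcal M$, none of which depends on the scheme. They have the following property. For independent copies $\xi_i$ of $\xi$, put

$$
b(\varepsilon)=\mathbb E\log_oS(\exp_o\varepsilon\xi_1,\dots,\exp_o\varepsilon\xi_n).\tag{9}
$$

Then every deterministic scheme satisfies

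$$
\langle b^{(\nu+1)}(0),e\rangle\ge c_\eta(1-|w|)^6(kD^\nu)^{-1-\eta}.\tag{10}
$$

Fix $N>\nu+1$. Rescale $\xi$ so that $|\xi|\le\delta_N/2$, with $\delta_N$ from Lemma A.1, and so that $\exp_o\varepsilon\xi\in B$ for $\varepsilon\in[0,1]$. This only changes the constant in (10). By Lemma A.1, the first $N$ derivatives of the output are bounded by $1$ on $[0,1]$, uniformly over schemes. In particular, we may average (10) over a random scheme, and $\mathbb E(1-|w|)^6\ge2^{-6}$.

The law of $\exp_o\varepsilon\xi$ has Fréchet mean $o$, so $|b|\le\mathcal R$ on $[0,1]$. For $h\le1$, the Taylor polynomial of $b$ of degree $N-1$ is therefore bounded by $\mathcal R+h^N$ on $[0,h]$. Equivalence of norms on polynomials gives

$$
|b^{(\nu+1)}(0)|\,h^{\nu+1}\le C_N(\mathcal R+h^N).
$$

Taking $h=\mathcal R^{1/N}$ yields $\mathcal R^{1-(\nu+1)/N}\ge c_{\eta,N}(kD^\nu)^{-1-\eta}$. Since $\eta$ and $N$ are arbitrary, the theorem follows. □

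The two theorems immediately give the curved rows of the table in Section 1.

**Corollary 3.3** (Optimal depth)**.** *Fix $A\ge C_0$. Uniformly in $2\le k\le\sqrt n$, the least depth of a scheme with fan-in $k$ and risk at most $An^{-1/2}$ is $(\sqrt n/k)^{1/\nu}n^{o(1)}$.*

They also determine the depth needed to compute the mean of a given dataset.

**Corollary 3.4** (Computation)**.** *Let $n\ge\delta^{-2}$. Consider random schemes of fan-in $2$ that approximate the Fréchet mean of every $n$-point dataset in $B$ with root-mean-square error at most $\delta$. Their least depth is $\delta^{-1/\nu+o(1)}$ as $\delta\to0$.*

*Proof.* For the upper bound, run Algorithm 1 on $O(\delta^{-2})$ points drawn from the dataset with replacement. For the lower bound, take an i.i.d. sample and apply (2) to its empirical measure. The empirical mean is within $C|\frac1n\sum_i\log_\mu X_i|$ of $\mu$. The scheme therefore has risk at most $C\delta$, and Theorem 3.2 applies. □

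## 4 THE BIAS OF AN AVERAGING SCHEME

In this section $S$ is deterministic, and $b$ is defined by (9) for a bounded, centered $\xi$.

### 4.1 GENERAL MANIFOLDS

In normal coordinates at $o$, expand the Christoffel symbols as

$$
\Gamma_x(v,v)=\Gamma_1(x;v,v)+\Gamma_2(x,x;v,v)+O(|x|^3|v|^2).
$$

The maps $\Gamma_1$ and $\Gamma_2$ are multilinear and symmetric in each pair of arguments. Radial lines are geodesics, so $\Gamma_1(x;x,x)=\Gamma_2(x,x;x,x)=0$. Set

$$
\Theta=\mathbb E\,\Gamma_2(\xi_1,\xi_1;\xi_2,\xi_2),\qquad|u\wedge a|^2=|u|^2|a|^2-\langle u,a\rangle^2.
$$

**Proposition 4.1** (Fourth order)**.** *We have $b(\varepsilon)=\frac12\beta\,\Theta\,\varepsilon^4+O(\varepsilon^5)$, where*

$$
\beta=\sum_v\pi_v\sum_l\omega_l|u\wedge a^l|^2\ \ge\ \frac{(1-|w|)^4}{kD^3}.
$$

*If $\nu=3$, then $o$ and $\xi$ can be chosen so that (10) holds.*

For a single unweighted gate, $\beta=(k-1)/k^2$, which recovers the expansion of Pennec [2019].

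*Proof.* Expand a spoke as $\varepsilon\phi_1+\varepsilon^2\phi_2+\cdots$. The geodesic equation gives $\ddot\phi_1=\ddot\phi_2=0$. By (5) and induction from the inputs,

$$
\phi_1=\sum_iu_i(s)\xi_i,\qquad\phi_2=0,
$$

where $u(s)=u+s\Delta$ and $\Delta=a^l-u$. The next two orders are

$$
\ddot\phi_3=-\Gamma_1(\phi_1;\dot\phi_1,\dot\phi_1),\qquad\ddot\phi_4=-\Gamma_2(\phi_1,\phi_1;\dot\phi_1,\dot\phi_1).
$$

Expand these in the $\xi_i$. A term in which some index occurs once has mean zero, and a term in which all indices agree vanishes. Thus $\mathbb E\ddot\phi_3=0$. Taking the expectation of $\Gamma_2(x,x;x,x)=0$ at $x=\xi_1+\xi_2$ shows that $\mathbb E\,\Gamma_2(\xi_1,\xi_2;\xi_1,\xi_2)=-\Theta/2$. Hence

$$
-\mathbb E\ddot\phi_4=\Theta\sum_{i\ne j}\big(u_i(s)^2\Delta_j^2-u_i(s)u_j(s)\Delta_i\Delta_j\big)=\Theta\,|u\wedge a^l|^2.
$$

The expansion follows from (5) and (3).

Let $g$ be the Euclidean gain of a gate, and let $a^l_\perp$ be the component of $a^l$ orthogonal to $u$. Since $\langle a^l,u\rangle\ge0$, we have $|a^l|\le\langle a^l,u\rangle/|u|+|a^l_\perp|$, and so $g\le\sum_l\omega_l|a^l_\perp|$. Since the $a^l$ have nonnegative entries, $|u|^2\ge\sum_l\omega_l^2|a^l|^2\ge g^2/k$. Therefore

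$$
\sum_l\omega_l|u\wedge a^l|^2=|u|^2\sum_l\omega_l|a^l_\perp|^2\ge g^4/k,
$$

and (4) gives the bound on $\beta$. If $\nu=3$, choose an interior point $o$ at which $\nabla R\ne0$. Lemma A.2 supplies $\xi$ with $\Theta\neq0$, and we take $e=\Theta/|\Theta|$. □

### 4.2 LOCALLY SYMMETRIC SPACES

When $\nu=4$ we have $\Theta=0$, so we must go to fifth order. There, the third-order errors made at different gates interact, and the resulting cross terms have no fixed sign. We absorb them by completing a square.

By Lemma A.3, the center $o$ of $B$ lies on a totally geodesic surface of constant curvature $-4\kappa\ne0$. Means of points of this surface near $o$ remain on it, because the mean computed within the surface satisfies the first-order condition in $\mathcal M$.

Choose a complex coordinate $z$ on the surface, centered at $o$, in which the metric is $|dz|^2/(1-\kappa|z|^2)^2$. The geodesic equation and the normal coordinate $\zeta$ are

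$$
\ddot z=-\frac{2\kappa\bar z\dot z^2}{1-\kappa z\bar z},\qquad\zeta=z+\frac\kappa3z^2\bar z+\frac{\kappa^2}5z^3\bar z^2+\cdots.\tag{11}
$$

Let $\xi\in\mathbb C$ be the sum of a uniform cube root of unity and an independent uniform sign. Then

$$
\mathbb E\xi=\mathbb E\xi^2\bar\xi=0,\qquad\mathbb E\xi^2=\mathbb E\xi^3=1.\tag{12}
$$

**Proposition 4.2** (Fifth order)**.** *For this $\xi$, the number $b^{(5)}(0)$ is real. For $0<\eta\le1$,*

$$
\frac{b^{(5)}(0)}{5!}\ge\frac{\eta\kappa^2}{6}\,\frac{(1-|w|)^{5+\eta}}{k^{1+\eta}D^{4+\eta}}.
$$

*In particular, (10) holds when $\nu=4$.*

*Proof. Step 1: a closed system of coefficients.* Expand each point of each spoke as a Taylor series in the normal coordinates $\zeta_1,\dots,\zeta_n$ of the inputs and their conjugates. Schemes commute with rotations and with complex conjugation. Hence the series of $z$ has real coefficients, and each of its monomials has one more unconjugated than conjugated factor.

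Fix $i\ne j$. In these formal series, set every variable to zero except $x=\zeta_i$ and $y=\bar\zeta_j$. We obtain

$$
z=z_1x+\kappa z_3x^2y+\kappa^2z_5x^3y^2+\cdots,\qquad\bar z=h_1y+\kappa h_3xy^2+\cdots.
$$

Here $z_1=u_i(s)$ and $h_1=u_j(s)$ are affine in $s$, and $z_3=h_3=z_5=0$ at the inputs. Equation (11) and its conjugate give

$$
\begin{gathered}
\ddot z_3=-2h_1\dot z_1^2,\qquad\ddot h_3=-2z_1\dot h_1^2,\\
\ddot z_5=-2h_3\dot z_1^2-4h_1\dot z_1\dot z_3-2z_1h_1^2\dot z_1^2.
\end{gathered}\tag{13}
$$

*Step 2: concave quantities.* For $\lambda\in\mathbb R$, define

$$
\Phi_{ij}=z_5-\frac{z_3^2}{z_1},\qquad\Upsilon=h_3-\lambda z_1h_1+\frac{\lambda^2}2z_1\log\frac1{z_1}.
$$

Where $z_1>0$, we have

$$
\frac{d^2}{ds^2}\frac{z_3^2}{z_1}=\frac{2z_3\ddot z_3}{z_1}+\frac2{z_1}\Big(\dot z_3-\frac{z_3\dot z_1}{z_1}\Big)^2.
$$

Substituting (13) gives

$$
\begin{aligned}
\ddot\Phi_{ij}&=-2h_3\dot z_1^2-\frac2{z_1}\Big(\dot z_3-\frac{z_3\dot z_1}{z_1}+z_1h_1\dot z_1\Big)^2,\\
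\ddot\Upsilon&=-2z_1\Big(\dot h_1+\frac{\lambda\dot z_1}{2z_1}\Big)^2.
\end{aligned}\tag{14}
$$

A node with $z_1=0$ does not depend on input $i$. At such a node $z_3=h_3=z_5=0$, and we set $\Phi_{ij}=\Upsilon=0$. If $z_1=0$ at a gate, these five quantities vanish on all its spokes. Otherwise $z_1>0$ for $s<1$, and $\Phi_{ij}$ and $\Upsilon$ are continuous at $s=1$. Indeed, if $z_1(1)=0$, then $z_3^2/z_1=O(1-s)$. For concave quantities, (5) then remains valid by monotone convergence.

By (5) and induction, any of these quantities that is concave on every spoke and zero at the inputs is nonnegative everywhere. This applies first to $z_3$, $h_3$ and $\Upsilon$. Since $h_3\ge0$, it then applies to $\Phi_{ij}$.

*Step 3: the contribution of one gate.* At a gate, put

$$
V_i=\sum_l\omega_l(a_i^l-u_i)^2,\qquad W_j=\sum_l\omega_l(a_j^l)^2=u_j^2+V_j.
$$

Use $\Upsilon\ge0$ with $\lambda=\eta u_i^\eta u_j$, together with $\log(1/u_i)\le u_i^{-\eta}/\eta$. This gives $h_3(0)\ge\frac\eta2u_i^{1+\eta}u_j^2$. On the other hand, (5), (13) and $z_1(s)\ge(1-s)u_i$ give $h_3(0)\ge\frac23u_iV_j$. Averaging the two bounds,

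$$
h_3(0)\ge\tfrac\eta4u_i^{1+\eta}W_j.
$$

Since $h_3$ is concave and nonnegative, $h_3(s)\ge(1-s)h_3(0)$. Thus (5) and (14) yield

$$
\Phi_{ij}(v)-\sum_l\omega_l\Phi_{ij}(v_l)\ge\tfrac23h_3(0)V_i\ge\tfrac\eta6u_i^{1+\eta}V_iW_j.\tag{15}
$$

We now sum over $i\ne j$. Let $g$ be the gain of the gate in the maximum norm. For each $i$, averaging the inequality $\|a^l\|_\infty\le a_i^l+(\sum_{j\ne i}(a_j^l)^2)^{1/2}$ over $l$ gives

$$
\sum_{j\ne i}W_j\ge g^2.
$$

Assign each child to one of its largest coordinates, and let $I_i$ be the set of children assigned to $i$. At most $k$ of these sets are nonempty. For those, put

$$
p_i=\sum_{l\in I_i}\omega_l,\qquad q_i=\sum_{l\in I_i}\omega_l(a_i^l-u_i)_+.
$$

Then $\sum_ip_i=1$, $\sum_iq_i\ge g$ and $u_i\ge q_i$. By Cauchy–Schwarz, $V_i\ge q_i^2/p_i$. Hölder's inequality gives

$$
\sum_iu_i^{1+\eta}V_i\ge\sum_i\frac{q_i^{3+\eta}}{p_i}\ge\frac{g^{3+\eta}}{k^{1+\eta}}.
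$$

The sum of (15) over $i\ne j$ is therefore at least $\frac\eta6g^{5+\eta}k^{-1-\eta}$. By (3) and (4),

$$
\sum_{i\ne j}\Phi_{ij}(\mathrm{out})\ge\frac\eta6\,\frac{(1-|w|)^{5+\eta}}{k^{1+\eta}D^{4+\eta}}.\tag{16}
$$

*Step 4: the expectation.* Consider the monomials of degree five in the normal coordinate of the output. None involves only one input, because the output equals $w_i\zeta_i$ when all other inputs are at $o$. A monomial in which some input occurs exactly once has mean zero. The remaining monomials are

$$
\zeta_i^3\bar\zeta_j^2,\qquad\zeta_i^2\bar\zeta_i\zeta_j\bar\zeta_j,\qquad\zeta_i\bar\zeta_i^2\zeta_j^2\qquad(i\ne j).
$$

At $\zeta_i=\varepsilon\xi_i$, their means are $\varepsilon^5$, $0$ and $0$ by (12). By (11), the coefficient of the first is

$$
\kappa^2\Big(z_5+\frac{2z_1z_3h_1+z_1^2h_3}{3}+\frac{z_1^3h_1^2}{5}\Big)\ge\kappa^2\Phi_{ij}(\mathrm{out}).
$$

Summing over $i\neq j$ and using (16) completes the proof. □

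## 5 DISCUSSION

We have determined, up to a factor $n^{o(1)}$, the depth at which repeated averaging estimates a Fréchet mean at the parametric rate. The exponent depends only on whether $R$ and $\nabla R$ vanish.

The sphere, $SO(3)$ and Kendall's planar shape space, which are the test cases of Wang and Soto [2026], are symmetric spaces. On all three, pairwise averaging needs depth $n^{1/8+o(1)}$. On a surface of nonconstant curvature it needs $n^{1/6+o(1)}$. Positive-definite matrices with the affine-invariant metric also form a symmetric space. By Corollary 3.4, approximating the Karcher mean of many matrices within $\delta$, by possibly random compositions of two-matrix geometric means, takes depth $\delta^{-1/4+o(1)}$.

We have used the algorithm of Wang and Soto but none of their theorems. Propositions 4.1 and 4.2 show that even the midpoint of two observations can be biased, so their unbiasedness statement cannot hold for general distributions. Their simulations use symmetric distributions, for which this bias vanishes.

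The lower bound is a worst-case statement. It does not cover weights chosen from the data or extrapolation along geodesics. The logarithmic factors in Algorithm 1 were chosen for a short proof and would need tuning in practice. The exact size of the $n^{o(1)}$ factor remains open.

## A RIEMANNIAN GEOMETRY

### A.1 UNIFORM SMOOTHNESS

The $N$-jet of a curve $x(\varepsilon)$ in a chart is the vector $(x,\partial_\varepsilon x,\dots,\partial_\varepsilon^Nx)$. The next lemma adapts the convexity of small coordinate balls [Whitehead, 1932] to jets. Its constant does not depend on the size, depth or fan-in of the scheme.

**Lemma A.1.** *For each $N\ge1$ there is $\delta_N\in(0,1]$ such that the following holds in normal coordinates at any point of $B$. If the inputs of a scheme are smooth curves whose $N$-jets at some $\varepsilon$ have norm at most $\delta\le\delta_N$, then the $N$-jet of the output at $\varepsilon$ has norm at most $\delta$.*

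*Proof.* It suffices to treat one gate, with value $z$ and children $x_l$. Let $J$ and $J_l$ be their jets. Small balls satisfy Assumption 2.1, so $|z|\le\delta$ and

$$
\sum_l\omega_l\Lambda(z,x_l)=0.
$$

By (1), $\sum_l\omega_l\partial_z\Lambda=-I+O(\delta^2)$, so $z$ is smooth. Differentiating the equation $p$ times expresses $\partial_\varepsilon^pz$ as a weighted average of polynomials in the lower derivatives of $z$ and the derivatives of $x_l$. These polynomials have bounded coefficients and no constant term. Induction on $p$ gives $|J|\le C_N\delta$.

Let $\Psi(J,J')$ be the jet of $\Lambda(z,x)$, regarded as a smooth function of the jets of $z$ and $x$. By (1) and the Leibniz rule,

$$
\Psi(0,J')=J',\qquad|\Psi(J,J')-(J'-J)|\le C_N|J'-J|^2.\tag{17}
$$

Since $\sum_l\omega_l\Psi(J,J_l)=0$, we obtain

$$
\begin{aligned}
\sum_l\omega_l|J_l|^2&=|J|^2+2\Big\langle J,\sum_l\omega_l(J_l-J)\Big\rangle+\sum_l\omega_l|J_l-J|^2\\
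&\ge|J|^2+(1-2C_N|J|)\sum_l\omega_l|J_l-J|^2.
\end{aligned}
$$

For small $\delta_N$, the last term is nonnegative, so $|J|\le\delta$. □

### A.2 CURVATURE

**Lemma A.2.** *If $\nabla R=0$ at $o$, then $\Theta=0$ for every $\xi$. Otherwise $\Theta\ne0$ for some centered, finitely supported $\xi$.*

*Proof.* Write $U(v;x,y,z,z')=\langle(\nabla_vR)(x,y)z,z'\rangle$ at $o$. In normal coordinates, the metric has the standard expansion

$$
g_x(v,z)=\langle v,z\rangle-\tfrac13\langle R(x,v)z,x\rangle-\tfrac16U(x;x,v,z,x)+O(|x|^4).
$$

The identity $g_x(\Gamma_x(v,v),z)=(\partial_vg)(v,z)-\frac12(\partial_zg)(v,v)$ then gives

$$
\langle\Gamma_2(x,x;v,v),z\rangle=\tfrac13U(x;x,v,v,z)+\tfrac16U(v;x,v,x,z)+\tfrac1{12}U(z;x,v,v,x).
$$

This proves the first claim. For $\xi=\pm x\pm y$ with independent uniform signs, $\Theta=\Gamma_2(x,x;y,y)+\Gamma_2(y,y;x,x)$, and hence

$$
\langle\Theta,x\rangle=\big(\tfrac5{12}-\tfrac1{12}\big)U(x;x,y,y,x).
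$$

It is classical that this vanishes for all $x,y$ only if $\nabla R=0$ at $o$ [Besse, 1978]. Indeed, polarization then gives

$$
U(x;z,y,y,x)=U(y;z,x,x,y)=-\tfrac12U(z;x,y,y,x).
$$

By the second Bianchi identity, the first two expressions sum to $U(z;x,y,y,x)$, which is therefore zero. The algebraic curvature tensor $\nabla_zR$ thus has zero sectional curvature, so it vanishes. □

**Lemma A.3.** *If $\nu=4$, the center $o$ of $B$ lies on a totally geodesic surface of constant nonzero curvature.*

*Proof.* Since $R$ is parallel on $B$, it is nonzero at $o$. Choose orthonormal $x,y$ that maximize $|\langle R(x,y)y,x\rangle|$. The first variation shows that $R(x,y)y$ and $R(y,x)x$ lie in the plane spanned by $x$ and $y$. This plane is therefore invariant under $R$.

In a locally symmetric space, the exponential image of a curvature-invariant subspace is totally geodesic near $o$ [Helgason, 1978, Chapter IV, Section 7]. The resulting surface is itself locally symmetric, so its curvature is constant. □

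## B ADDITIONAL PROOF

**Lemma B.1.** *In normal coordinates at any point of $B$, write the tree of Section 3 as $T(x_1,\dots,x_m)=\frac1m\sum_ix_i+\rho$. Suppose that $|x_i|\le\tau$ for all $i$ and that $\vartheta=\tau^2(L+1)\le c$. Then $\|\partial\rho/\partial x_i\|\le C\vartheta/m$. If the $x_i$ are also i.i.d., then*

$$
|\mathbb E\rho|\le C\big(\tau^{\nu+1}/k+\vartheta\,|\mathbb Ex_1|\big).
$$

*Proof.* Every node lies in the ball of radius $\tau$. By (1) and implicit differentiation, the unweighted mean $z$ of $p$ points in the ball of radius $2\tau$ satisfies

$$
\partial z/\partial x_i=p^{-1}\big(I+O(\tau^2)\big).\tag{18}
$$

Multiplying over the $L+1$ levels proves the first claim.

*One centered gate.* Suppose that the $p$ inputs are i.i.d., centered, and bounded by $2\tau$. Fix a small constant $\delta\le\delta_{\nu+1}$, and put $\xi_i=\delta x_i/(4\tau)$. For $\varepsilon\in[0,1]$, let $z(\varepsilon)$ be the mean of the points $\varepsilon\xi_i$. Let $J$ and $J_i$ be the corresponding $(\nu+1)$-jets. Then $\mathbb EJ_i=0$, and $|J|\le\delta$ by Lemma A.1.

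Expanding $\sum_i\Psi(J,J_i)=0$ in $J$ and using (17), we obtain

$$
\bar J=\bar AJ+O(|J|^2),\qquad A_i=-\partial_1\Psi(0,J_i)=I+O(|J_i|),
$$

where bars denote averages over $i$. For small $\delta$, this implies $|J|\le2|\bar J|$. Taking expectations gives

$$
(\mathbb EA_1)\,\mathbb EJ=-\mathbb E\big[(\bar A-\mathbb EA_1)J\big]+O(\mathbb E|\bar J|^2).
$$

By independence and Cauchy–Schwarz, $|\mathbb EJ|\le C\,\mathbb E|\xi_1|^2/p$. This bounds the derivative of order $\nu+1$ of $\mathbb Ez(\varepsilon)$ on $[0,1]$. All lower derivatives vanish at $0$, by Proposition 4.1 and Lemma A.2. Taylor's formula at $\varepsilon=4\tau/\delta$ gives

$$
|\mathbb Ez|\le C\tau^{\nu-1}\,\mathbb E|x_1|^2/p.
$$

*The whole tree.* For i.i.d. inputs bounded by $\tau$, apply this estimate to $x_i-\mathbb Ex_1$ and use (18) to undo the shift:

$$
|\mathbb Ez-\mathbb Ex_1|\le C\tau^2|\mathbb Ex_1|+C\tau^{\nu-1}\,\mathbb E|x_1-\mathbb Ex_1|^2/p.
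$$

The nodes on each level of $T$ are i.i.d. By the derivative bound and the Efron–Stein inequality, a node above $m'$ leaves has variance at most $C\tau^2/m'$. The expected value $E_j$ of a node on level $j$ therefore satisfies

$$
|E_{j+1}-E_j|\le C\tau^2|E_j|+\frac{C\tau^{\nu+1}}{k2^j},\qquad0\le j\le L.
$$

Since $\vartheta\le c$, iterating this inequality gives $|E_{L+1}-E_0|\le C(\vartheta|E_0|+\tau^{\nu+1}/k)$. As $E_0=\mathbb Ex_1$ and $E_{L+1}-E_0=\mathbb E\rho$, this is the second claim. □
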